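# How Much Can Cliques Speed Up Consensus ADMM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe and Sakurama observed that their clique-based linearized ADMM algorithms can solve consensus problems faster when the constraints are placed on maximal cliques instead of edges. We bound this gain when the edges may be weighted. We consider unit dual steps, exact clique updates, and objectives kept at the agents. The connected graph, the cliques, the penalties, and the admissible primal steps are arbitrary. With every such algorithm we associate an edge-based one, defined without reference to the objective. Let $\omega$ be the clique number. On every convex quadratic problem with a saddle point, the relative primal–dual error of the edge-based algorithm after $\lceil(2-2/\omega)T\rceil$ iterations exceeds that of the clique-based algorithm after $T$ iterations by at most $CT^{-1/4}$, where $C$ is an absolute constant. The factor $2-2/\omega$ is optimal on every connected graph, even if the edge weights are tuned to the problem. For general closed convex objectives with a saddle point, the worst-case time to halve the error grows by at most a factor of $4.7$, plus an absolute constant.

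## I. Introduction

Many distributed algorithms split an agreement constraint into pieces that small groups of agents can enforce. Consider $n\ge2$ agents on a connected undirected graph $\mathcal G$ and the consensus problem

$$
\underset{x_1,\dots,x_n\in\mathbb R^d}{\text{minimize}}\ \sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\quad x_1=\dots=x_n. \tag{1}
$$

The groups are usually the edges of $\mathcal G$. The CL-ADMM and CL-FLiP-ADMM algorithms of Watanabe and Sakurama [1] allow them to be cliques. In the experiments of [1, Section V], which use unit penalties, maximal cliques outperform edges. How far can this advantage be pushed by choosing the graph, the cliques, the penalties, and the problem?

We answer this question by comparing algorithms on each individual problem. As in those experiments, we take the dual steps $\phi_l=1$ and the clique steps $\beta_l=1/\gamma_l$, where $\gamma_l$ is the penalty. We use the formulation in the first row of [1, Table I], in which the cliques enforce agreement only. In particular, regularizers stay with the agents, whereas the experiments move them into the clique functions.

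Let $\omega$ be the size of a largest clique of $\mathcal G$, and put $\theta=2-2/\omega$. In this setting, and for problems with a saddle point, we prove three results.

(a) Every clique-based algorithm has an edge-based *twin* with explicit weights. On convex quadratic problems, $\lceil\theta T\rceil$ iterations of the twin are as good as $T$ iterations of the original from the same initial point, up to an additive $CT^{-1/4}$ in the relative error (Theorem 1).

(b) On general convex problems, the worst-case halving time of the twin is at most $3.3$ times that of CL-ADMM, or $4.7$ times that of CL-FLiP-ADMM, plus an absolute constant (Theorem 2).

(c) On every connected graph, there are systems of linear equations on which cliques beat every weighting of the edges by a factor arbitrarily close to $\theta$ (Theorem 3).

ADMM over overlapping groups has been studied before. Iutzeler et al. [3] expressed its asymptotic rate as a spectral radius. Ma et al. [4], [5] bounded the rate for smooth strongly convex objectives and reported gains from grouping. França and Bento [6] found the optimal tuning for a particular quadratic problem, and Watanabe and Sakurama [2] later studied a clique-based mixing matrix. To our knowledge, none of these works limits the advantage of cliques over weighted edges on a given problem. Comparing two upper bounds cannot do this, because either algorithm may be much faster than its bound.

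Several of our tools are known. Replacing a clique by weighted edges with the same Laplacian is the clique expansion [7]. The resulting edge algorithm can violate the step-size condition of [1], so its steps must be shortened, and our task is to control the cost of doing so. We use the Condat–Vũ iteration [8], [9] in its preconditioned form [10], the comparison of implicit schemes through interpolants [11], [12], and the probabilistic representation of resolvent powers [13].

Section II fixes notation, and Section III describes the algorithms. Section IV proves (a) and (b), Section V proves (c), and Section VI concludes. Supporting lemmas are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\|x\|_Q^2=x^\top Qx$ and denote the pseudoinverse of $Q$ by $Q^\dagger$. The letter $C$ and the constants in $O(\cdot)$ are absolute. They do not depend on the graph, the dimension, the objectives, or the parameters.

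If $f$ is convex with an $\ell$-Lipschitz gradient, then $g=\nabla f(x)-\nabla f(y)$ satisfies $\ell\langle g,x-y\rangle\ge\|g\|^2$ by the Baillon–Haddad theorem [14]. With Young's inequality, this gives

$$
\langle\nabla f(x)-\nabla f(y),\,x-y+z\rangle\ge-\tfrac{\ell}{4}\|z\|^2\quad\text{for all }x,y,z. \tag{2}
$$

### B. Graph Theory

Let $\mathcal C_l$, $l\in\mathcal Q$, be cliques with at least two nodes whose edges together form a connected spanning subgraph of $\mathcal G$. Put $\mathcal Q^i=\{l:i\in\mathcal C_l\}$. The vector $x_{\mathcal C_l}$ stacks the $x_i$ with $i\in\mathcal C_l$, and $[\,\cdot\,]_i$ extracts the block of agent $i$. The projection $\Pi_l$ replaces each block of $x_{\mathcal C_l}$ by the average of the blocks. Given penalties $\gamma_l>0$, define the symmetric matrix $L$ by

$$
x^\top Lx=\sum_l\gamma_l\|(I-\Pi_l)x_{\mathcal C_l}\|^2=\sum_l\frac{\gamma_l}{|\mathcal C_l|}\sum_{\{i,j\}\subset\mathcal C_l}\|x_i-x_j\|^2. \tag{3}
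$$

Its range is $\mathcal P=\{\lambda\in\mathbb R^{nd}:\sum_i\lambda_i=0\}$.

## III. Algorithm Description

The following assumption is in force throughout.

**Assumption 1.**

(a) Each $f_i=f_i^1+f_i^2$, where $f_i^1$ is proper, closed, and convex, and $f_i^2$ is convex with an $\ell_i$-Lipschitz gradient.

(b) The following set of saddle points is nonempty:
$$\mathcal W=\{(x,\lambda)\in\mathbb R^{nd}\times\mathcal P:\ x_1=\dots=x_n,\ \ -\lambda_i\in\partial f_i(x_i)\ \text{for all } i\}.$$

### A. Clique-Based Algorithms

A *design* consists of a clique family as in Section II, penalties $\gamma_l>0$, and steps $\alpha_i>0$ with

$$
\alpha_i^{-1}\ge\sum_{l\in\mathcal Q^i}\gamma_l+\ell_i. \tag{4}
$$

This is the condition of [1, Theorem 1] in our setting. A design is *pairwise* if all its cliques are edges. For a given design, CL-FLiP-ADMM reads

$$
\begin{aligned}
x_i^{k+1}&=\operatorname{prox}_{\alpha_if_i^1}\Big(x_i^k-\alpha_i\nabla f_i^2(x_i^k)-\alpha_i\sum_{l\in\mathcal Q^i}\big[u_l^k+\gamma_l(x_{\mathcal C_l}^k-y_l^k)\big]_i\Big),\\
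y_l^{k+1}&=\Pi_l\big(x_{\mathcal C_l}^{k+1}+u_l^k/\gamma_l\big),\\
u_l^{k+1}&=u_l^k+\gamma_l\big(x_{\mathcal C_l}^{k+1}-y_l^{k+1}\big).
\end{aligned} \tag{5}
$$

CL-ADMM is the case in which all $f_i^2=0$.

We initialize with $\Pi_lu_l^0=0$ and $y_l^0=\Pi_lx^0_{\mathcal C_l}$. These relations are preserved by (5), and any initialization satisfies them after two iterations. Put $\lambda_i^k=\sum_{l\in\mathcal Q^i}[u_l^k]_i$ and $D=\operatorname{diag}(\alpha_i^{-1}I_d)$, and write $f^j(x)=\sum_if_i^j(x_i)$. Then (5) becomes

$$
\begin{aligned}
0&\in D(x^{k+1}-x^k)+\partial f^1(x^{k+1})+\nabla f^2(x^k)+\lambda^k+Lx^k,\\
\lambda^{k+1}&=\lambda^k+Lx^{k+1}.
\end{aligned} \tag{6}
$$

Every design can start at any state in $\mathbb R^{nd}\times\mathcal P$. Indeed, if $\lambda^0=Lz$, take $u_l^0=\gamma_l(I-\Pi_l)z_{\mathcal C_l}$.

### B. The Pairwise Twin

Let $h=\theta^{-1/2}$. The *twin* of a design runs (5) on the edges contained in its cliques, with

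$$
\gamma'_{ij}=2h\sum_{l:\ i,j\in\mathcal C_l}\frac{\gamma_l}{|\mathcal C_l|},\qquad \alpha_i'=h\alpha_i. \tag{7}
$$

**Proposition 1.** *The twin is a pairwise design, and its matrices are $D'=D/h$ and $L'=hL$.*

*Proof.* The formulas for $D'$ and $L'$ follow from (3) and (7). Moreover,

$$
\sum_j\gamma'_{ij}=h\sum_{l\in\mathcal Q^i}\gamma_l\Big(2-\frac2{|\mathcal C_l|}\Big)\le h\theta\sum_{l\in\mathcal Q^i}\gamma_l=\frac1h\sum_{l\in\mathcal Q^i}\gamma_l .
$$

Since $\ell_i\le\ell_i/h$, the twin satisfies (4). ∎

**Remark 1.** Both algorithms exchange the vectors $x_i$ once per iteration over the same edges. If $\omega$ is unknown, the agents can use $2$ in place of $\theta$. Then (7) is entirely local, and Section IV holds with $\theta=2$.

### C. A Common Form

Use the coordinates $w=(\xi,p)=(D^{1/2}x,(L^\dagger)^{1/2}\lambda)$ for both algorithms. Subscripts $\xi$ and $p$ denote the two components of a vector. Put $K=L^{1/2}D^{-1/2}$ and $F^j(\xi)=f^j(D^{-1/2}\xi)$. Define the map $S_h:w\mapsto w^+$ by

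$$
\xi^+=\operatorname{prox}_{hF^1}\big(\xi-h\nabla F^2(\xi)-hK^\top(p+hK\xi)\big),\qquad p^+=p+hK\xi^+. \tag{8}
$$

By (6) and Proposition 1, the original algorithm iterates $S_1$ and the twin iterates $S_h$. Both maps have the fixed-point set $\mathcal W$, written in the new coordinates.

Let $\mathcal A(\xi,p)=(\partial F^1(\xi)+K^\top p,\,-K\xi)$, which is a monotone operator, and let $M_h=\operatorname{diag}(I-h^2K^\top K,\,I)$. Then (8) is equivalent to

$$
-h^{-1}M_h(w^+-w)-(\nabla F^2(\xi),0)\in\mathcal A(w^+). \tag{9}
$$

From (3) and (4),
$$\|Kz\|^2+\sum_i\alpha_i\ell_i\|z_i\|^2\le\|z\|^2.$$
In particular, $\|K\|\le1$ and $M_h\succeq0$. Write $\langle w,w'\rangle_h=\langle w,M_hw'\rangle$ and $|w|_h^2=\langle w,w\rangle_h$, so that $|w|_1\le|w|_h\le\|w\|$.

Set $\nu=1$ for CL-ADMM and $\nu=2$ for CL-FLiP-ADMM. The last display and (2) give

$$
\langle\nabla F^2(\xi)-\nabla F^2(\xi'),\,\xi-\xi'+z\rangle\ge-\tfrac{\nu-1}{4}\,|(z,0)|_1^2. \tag{10}
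$$

## IV. Convergence Analysis

We measure the error by the distance to the saddle points:

$$
r(w)^2=\operatorname{dist}(w,\mathcal W)^2=\min_{(x^*,\lambda^*)\in\mathcal W}\ \|x-x^*\|_D^2+\|\lambda-\lambda^*\|_{L^\dagger}^2 .
$$

Replacing $(D,L)$ by $(D',L')$ multiplies $r^2$ by $1/h$. Thus a design and its twin have the same notion of relative error. By Lemma 1, $r$ is nonincreasing along both algorithms.

Call (1) *quadratic* if each $f_i^2$ is a convex polynomial of degree at most two, and each $f_i^1$ is such a polynomial plus the indicator function of an affine subspace, possibly $\mathbb R^d$.

**Theorem 1.** *For every quadratic problem satisfying Assumption 1, every design, every initial state $w$, and every integer $T\ge1$,*

$$
r\big(S_h^{\lceil\theta T\rceil}w\big)\le r\big(S_1^Tw\big)+C\,T^{-1/4}\,r(w).
$$

The proof approximates both algorithms by one contractive flow evaluated at a random time. After $T/h^2=\theta T$ iterations, the twin's random time has the same variance as the original's, and its mean is at least as large.

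*Proof.* Put $N=\lceil T/h^2\rceil$, and move the origin to the point of $\mathcal W$ nearest to $w$. Then $\mathcal W$ is a subspace, and $S_1$ and $S_h$ are linear. They are the maps (8) for
$$F^1(\xi)=\tfrac12\xi^\top H_1\xi+\iota_V(\xi),\qquad F^2(\xi)=\tfrac12\xi^\top H_2\xi,$$
where $H_1,H_2\succeq0$ and $\iota_V$ is the indicator function of a subspace $V$.

Both maps are nonexpansive by Lemma 1. A nonexpansive linear map has the same fixed points as its transpose, so both maps preserve $\mathcal W^\perp$. Hence $r=\|\cdot\|$ along both trajectories, and it suffices to prove

$$
\|S_h^Nw\|\le\|S_1^Tw\|+CT^{-1/4}\|w\|\quad\text{for all }w. \tag{11}
$$

If we replace $\iota_V$ by $t\operatorname{dist}(\cdot,V)^2$ and let $t\to\infty$, the proximal maps converge. Since $C$ is absolute, we may therefore assume $V=\mathbb R^{nd}$ in proving (11).

Define

$$
A=\begin{bmatrix}H_1+H_2&K^\top\\-K&0\end{bmatrix},\qquad J_h=(I+hA)^{-1}. \tag{12}
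$$

Since $A+A^\top\succeq0$, we have $\|e^{-tA}\|\le1$ for $t\ge0$. Let $G_N$ be a sum of $N$ independent exponential random variables with mean one. From $J_h=\int_0^\infty e^{-t}e^{-thA}\,dt$ we obtain

$$
J_h^N=\mathbb E\,e^{-hG_NA},\qquad e^{-(hN-T)A}J_1^T=\mathbb E\,e^{-(G_T+hN-T)A}.
$$

Here $hN\ge T$. The two random times are nonnegative and have the same mean $hN$. Their variances are $h^2N\in[T,T+1]$ and $T$.

By Stirling's formula, the differential entropy of the gamma variable $G_N$ is $\frac12\ln(2\pi eN)+O(1/N)$. Its relative entropy with respect to the normal law with the same mean and variance is therefore $O(1/N)$. By Pinsker's inequality, each of our two random times is within $O(T^{-1/2})$ of the corresponding normal law in total variation. These two normal laws are within $O(1/T)$ of each other. Consequently,

$$
\|J_h^Nw\|\le\|e^{-(hN-T)A}J_1^Tw\|+CT^{-1/2}\|w\|\le\|J_1^Tw\|+CT^{-1/2}\|w\|.
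$$

Lemma 2 bounds both $\|S_h^N-J_h^N\|$ and $\|S_1^T-J_1^T\|$ by $CT^{-1/4}$. This proves (11). ∎

We turn to general convex objectives. For $\varepsilon\ge0$ and $0<R\le\infty$, the *halving time* $\tau(\varepsilon,R)$ is the least positive integer $T$, or $\infty$ if there is none, such that

$$
r(S_1^Tw)\le\max\{r(w)/2,\ \varepsilon\}\quad\text{whenever } r(w)\le R.
$$

Define $\tau'(\varepsilon,R)$ in the same way with $S_h$ in place of $S_1$. The case $(\varepsilon,R)=(0,\infty)$ describes global linear convergence. Other values cover local and sublinear convergence.

**Theorem 2.** *For every problem satisfying Assumption 1, every design, and all $\varepsilon$ and $R$,*

$$
\tau'(4\varepsilon,R)\le\begin{cases}3.3\,\tau(\varepsilon,R)+C&\text{for CL-ADMM},\\ 4.7\,\tau(\varepsilon,R)+C&\text{for CL-FLiP-ADMM}.\end{cases}
$$

If the twin takes long steps, it reduces the error directly. If it takes short steps, it follows the clique-based algorithm closely and shares its progress. The proof combines the two effects.

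*Proof.* Assume that $\tau=\tau(\varepsilon,R)$ is finite. Start the twin at a state $w^0$ with $r_0=r(w^0)\le R$. Run it for $m+1$ iterations, where $m\ge1$ is chosen below, and put $v=w^{m+1}$ and $\rho=r(v)$. If $\rho\le4\varepsilon$, all later errors are at most $4\varepsilon$. So assume $\rho>4\varepsilon$. Applying the definition of $\tau$ twice gives

$$
r(S_1^{2\tau}v)\le\max\{\rho/4,\varepsilon\}=\rho/4.
$$

By Lemma 1(d), $\|w^{m+1}-w^m\|\le hs$, where $s^2=\nu(r_0^2-\rho^2)/(mh^2)$. Put $c=1/h$ and $N=\lceil2c\tau\rceil$. Lemma 3 with $T=2\tau$ gives

$$
\|S_h^Nv-S_1^{2\tau}v\|^2\le\psi\,(r_0^2-\rho^2),\qquad \psi=\frac{\frac12\nu^2(c-1)^2\tau+C\sqrt\tau}{m}.
$$

By the triangle and Cauchy–Schwarz inequalities,

$$
r(S_h^Nv)\le\frac\rho4+\sqrt{\psi}\sqrt{r_0^2-\rho^2}\le r_0\sqrt{\frac1{16}+\psi}.
$$

Choose the least $m\ge1$ with $\psi\le3/16$. It does not depend on $w^0$, and it makes the right-hand side at most $r_0/2$. Hence

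$$
\tau'(4\varepsilon,R)\le m+1+N\le\Big(2c+\tfrac83\nu^2(c-1)^2\Big)\tau+C\sqrt\tau. \tag{13}
$$

As $1\le c\le\sqrt2$, the coefficient of $\tau$ is below $3.29$ for $\nu=1$ and below $4.66$ for $\nu=2$. The bound $C\sqrt\tau\le0.01\tau+25C^2$ completes the proof. ∎

**Remark 2.** Unit edge penalties do not suffice. Take the complete graph, $d=1$, $f_i=f_i^1=x_i^2/2$, unit penalties, and equality in (4). With the single maximal clique, (6) halves the average of $x$ and maps its remaining part and $\lambda$ to $(-\lambda/2,\lambda/2)$. So $\tau(0,\infty)\le2$. With all edges, a consensus state with $\lambda=0$ shrinks by the factor $(n-1)/n$ per iteration, so the halving time is at least $(n-1)\ln2$.

**Remark 3.** The advantage of cliques stays bounded for arbitrary dual steps $\phi_l\in(0,1]$, under the initialization of Section III-A. Define $L_\phi$ by (3) with $\phi_l\gamma_l$ in place of $\gamma_l$. The algorithm is then (6) with $L$ replaced by $L_\phi$ and $f^2$ replaced by $f^2+\frac12x^\top(L-L_\phi)x$. Define $K$ and $r$ using $L_\phi$. Then (10) holds with $\nu=2$. Take $h=1/\theta$, $\alpha_i'=h\alpha_i$, and

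$$
\gamma'_{ij}=2\sum_{l:\ i,j\in\mathcal C_l}\frac{(1-\phi_l+h\phi_l)\gamma_l}{|\mathcal C_l|},\qquad
\phi'_{ij}\gamma'_{ij}=2h\sum_{l:\ i,j\in\mathcal C_l}\frac{\phi_l\gamma_l}{|\mathcal C_l|}.
$$

This pairwise algorithm satisfies (4), has $\phi'_{ij}\in(0,1]$, and iterates $S_h$. The same proofs give Theorem 1 with $\theta^2$ in place of $\theta$ and, by (13), Theorem 2 with the factor $15$.

## V. Application to Linear Equations

We now show that no choice of edge weights improves the factor $\theta$ in Theorem 1.

### A. Problem Setting

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. For $0<\zeta<1$, put

$$
q_i=\sqrt{1-\zeta}\,e_0+\sqrt\zeta\,e_i,\qquad f_i^1=\iota_{\mathbb Rq_i},\qquad f_i^2=0,\qquad \ell_i=0. \tag{14}
$$

Each agent holds the equations of one line, and the agents seek the intersection of the lines. This problem is quadratic and satisfies Assumption 1. For a design, define

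$$
e(T)=\sup_{w\notin\mathcal W}\frac{r(S_1^Tw)}{r(w)},\qquad
\bar\theta=\frac{2\sum_l\gamma_l(|\mathcal C_l|-1)}{\sum_l\gamma_l|\mathcal C_l|},\qquad
\mu=\min_{0\ne x\in V}\frac{x^\top Lx}{x^\top Dx},
$$

where $V=\mathbb Rq_1\times\dots\times\mathbb Rq_n$. Every pairwise design has $\bar\theta=1$.

**Proposition 2.** *For problem (14), every design satisfies $\mu\le\bar\theta\zeta/2$ and*

$$
(1-\mu)^{T/2}\le e(T)\le(1-\mu)^{(T-2)/2}\qquad(T\ge2).
$$

*For a fixed design with equality in (4), $\mu/\zeta\to\bar\theta/2$ as $\zeta\to0$.*

*Proof.* For $x_i=t_iq_i$, formula (3) gives

$$
x^\top Lx=(1-\zeta)\sum_l\frac{\gamma_l}{|\mathcal C_l|}\sum_{\{i,j\}\subset\mathcal C_l}(t_i-t_j)^2+\zeta\sum_l\gamma_l\Big(1-\frac1{|\mathcal C_l|}\Big)\sum_{i\in\mathcal C_l}t_i^2. \tag{15}
$$

Thus $\mu>0$. Taking all $t_i=1$ and using (4) gives $\mu\le\bar\theta\zeta/2$.

Now fix a design with equality in (4), and normalize the minimizers by $x^\top Dx=1$. As $\zeta\to0$, the first term of (15) tends to zero. By connectivity, every limit point of $t$ is a constant vector. The second term then gives $\liminf\mu/\zeta\ge\bar\theta/2$.

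It remains to bound $e(T)$. The scaling $D^{1/2}$ preserves $V$, so the smallest singular value of $K|_V$ is $\sqrt\mu$. Also, $\mathcal W=\{0\}\times(\mathcal P\cap(KV)^\perp)$. A singular value decomposition of $K|_V$ splits $V\times\mathcal P$ into $\mathcal W$ and one plane for each singular value $\sigma$. These parts are orthogonal for both $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_1$. In the coordinates given by the singular vectors, $S_1$ acts on such a plane as

$$
(a,b)\mapsto\big((1-\sigma^2)a-\sigma b,\ (1-\sigma^2)(\sigma a+b)\big).
$$

This map multiplies $|w|_1^2=(1-\sigma^2)a^2+b^2$ by exactly $1-\sigma^2$.

Starting at $(0,1)$ in the plane with $\sigma^2=\mu$ proves the lower bound. For the upper bound, any trajectory has $w^1\in V\times\mathcal P$. Let $w^*$ be the projection of $w^1$ onto $\mathcal W$. By Lemma 1(a),

$$
r(w^T)\le|w^{T-1}-w^*|_1\le(1-\mu)^{(T-2)/2}\,r(w^1),
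$$

and $r(w^1)\le r(w^0)$. ∎

### B. Optimality of the Factor

**Theorem 3.** *Let $\mathcal G$ be any connected graph with at least two nodes, and let $0<\kappa<2-2/\omega$. There are a design on the maximal cliques of $\mathcal G$ and a number $\eta>0$ with the following property. For every sufficiently large $T$, there is a problem (14) on which this design has*

$$e(T)\le\tfrac12-\eta,$$

*while every pairwise design has*

$$e(\lceil\kappa T\rceil)\ge\tfrac12+\eta.$$

*Proof.* Give one clique of size $\omega$ the penalty $1$, and give the other maximal cliques penalties so small that $\bar\theta>\kappa$. Take equality in (4). Choose $\kappa'\in(\kappa,\bar\theta)$ and put $\zeta=4\ln2/(\kappa'T)$. By Proposition 2, this design satisfies

$$
e(T)\to2^{-\bar\theta/\kappa'}<\tfrac12\qquad(T\to\infty).
$$

Every pairwise design has $\mu\le\zeta/2$, and hence

$$
e(\lceil\kappa T\rceil)\ge(1-\zeta/2)^{\lceil\kappa T\rceil/2}\to2^{-\kappa/\kappa'}>\tfrac12 .
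$$

The last bound does not depend on the pairwise design. ∎

**Remark 4.** The lower bound for pairwise designs does not depend on our choice of norm. The map on the plane with $\sigma^2=\mu$ has determinant $1-\mu$. So the map induced by $S_1$ modulo $\mathcal W$ has spectral radius at least $\sqrt{1-\mu}$.

## VI. Conclusion

We compared cliques with weighted edges for consensus ADMM with unit dual steps, exact clique updates, and objectives kept at the agents. On quadratic problems, the largest possible speed-up is exactly $2-2/\omega$, up to an error that vanishes with the number of iterations. On general convex problems, the speed-up in halving time is bounded by an absolute constant, whose best value remains open. The results concern fixed relative accuracies and do not compare asymptotic linear rates. They also leave out objectives placed in the clique functions, where a larger clique provides a more powerful proximal step.

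## Appendix: Supporting Lemmas

The lemmas hold for all $h\in[1/2,1]$. They use only (8)–(10), $\|K\|\le1$, and the existence of a fixed point.

**Lemma 1.** *Let $\delta=w-\tilde w$ and $\delta^+=S_hw-S_h\tilde w$. Then:*

(a) $\|\delta^+\|\le|\delta|_h\le\|\delta\|$.

(b) $|\delta^+|_h^2+\nu^{-1}|\delta^+-\delta|_h^2\le|\delta|_h^2$.

*For a trajectory $w^k=S_h^kw^0$ with increments $\Delta^k=w^k-w^{k-1}$:*

(c) $\sum_{k\ge1}|\Delta^{k+1}-\Delta^k|_h^2\le\nu\|\Delta^1\|^2$.

(d) $m\|\Delta^{m+1}\|^2\le\nu\big(r(w^0)^2-r(w^{m+1})^2\big)$ *for all* $m\ge1$.

*Proof.* Put $z=\delta^+-\delta$. By (9), the monotonicity of $\mathcal A$, and (10),

$$
2\langle z,\delta^+\rangle_h\le\tfrac{h(\nu-1)}2|(z_\xi,0)|_1^2\le(1-\nu^{-1})|(z_\xi,0)|_h^2.
$$

The left-hand side equals $|\delta^+|_h^2+|z|_h^2-|\delta|_h^2$. Therefore

$$
|\delta^+|_h^2+\|z_p\|^2+\nu^{-1}|(z_\xi,0)|_h^2\le|\delta|_h^2 .
$$

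This gives (b). It also gives (a), because $z_p=hK\delta_\xi^+$ implies $|\delta^+|_h^2+\|z_p\|^2=\|\delta^+\|^2$. Summing (b) over consecutive iterates gives (c).

For (d), let $w^*\in\mathcal W$ be nearest to $w^0$. By (a), $\|\Delta^{m+1}\|\le|\Delta^k|_h$ for $1\le k\le m$. Summing (b) with $\tilde w=w^*$ yields

$$
m\|\Delta^{m+1}\|^2\le\nu\big(|w^0-w^*|_h^2-|w^m-w^*|_h^2\big).
$$

Finally, $|w^0-w^*|_h\le r(w^0)$, and $|w^m-w^*|_h\ge r(w^{m+1})$ by (a). ∎

**Lemma 2.** *Let $F^j(\xi)=\frac12\xi^\top H_j\xi$ with $H_j\succeq0$ for $j=1,2$, and define $J_h$ by (12). Then $\|S_h^N-J_h^N\|\le CN^{-1/4}$ for all $N\ge1$.*

*Proof.* Write $S=S_h$ and $J=J_h$. Both are nonexpansive, so we may assume $N\ge2$. Taking $\xi-\xi'=-z/2$ in (10) gives $H_2\preceq I-K^\top K$. Hence the linear map

$$Zw=\big(hK\xi,\ \sqrt h\,H_2^{1/2}\xi\big)$$

has norm at most one. Equation (9) reads $(I-Z^\top Z)(w-Sw)=hASw$. Thus $S-J=JZ^\top Z(S-I)$, and telescoping gives

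$$
S^N-J^N=\sum_{k=0}^{N-1}J^{N-k}Z^\top Z(S-I)S^k. \tag{16}
$$

We claim that both $U=S$ and $U=J^\top$ satisfy

$$
\sum_{k\ge0}\|ZU^kw\|^2\le2\|w\|^2,\qquad\|(U-I)U^k\|^2\le\frac2k\quad(k\ge1). \tag{17}
$$

The second bound follows from Lemma 1(d) for $S$, and from firm nonexpansiveness for the resolvent $J^\top$.

For the first bound, note that $w^+=Uw$ satisfies $M(w-w^+)=h\tilde Aw^+$. Here $(M,\tilde A)=(I-Z^\top Z,A)$ for $S$, and $(M,\tilde A)=(I,A^\top)$ for $J^\top$. In both cases $p^+-p=\pm hK\xi^+$, so

$$
\|w\|_M^2-\|w^+\|_M^2=\|w-w^+\|_M^2+2h\|\xi^+\|^2_{H_1+H_2}\ge\|Zw^+\|^2 .
$$

Summing, and using $\|Z\|\le1$ for the term $k=0$, proves the claim.

For unit vectors $w$ and $z$, put $y_k=ZS^kw$ and $z_k=Z(J^\top)^kz$. Apply the first bound in (17) to $w$ and to $(S-I)S^kw$. This gives

$$
\sum_{j\ge0}\|y_j\|^2\le2,\qquad\sum_{j\ge k}\|y_{j+1}-y_j\|^2\le\frac4k .
$$

By the Cauchy–Schwarz inequality,
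$$\|y_k\|^2=\sum_{j\ge k}\langle y_j-y_{j+1},\,y_j+y_{j+1}\rangle\le Ck^{-1/2}.$$
The same three bounds hold for $z_k$.

Let $m=\lfloor N/2\rfloor$. Summing the first $m$ terms of (16) by parts gives

$$
\begin{aligned}
\langle z,(S^N-J^N)w\rangle={}&\sum_{k=m}^{N-1}\langle z_{N-k},y_{k+1}-y_k\rangle+\sum_{k=1}^{m-1}\langle z_{N-k+1}-z_{N-k},y_k\rangle\\
&+\langle z_{N-m+1},y_m\rangle-\langle z_N,y_0\rangle .
\end{aligned}
$$

Both sums are $O(N^{-1/2})$ by the Cauchy–Schwarz inequality. The last two terms are $O(N^{-1/4})$. ∎

**Lemma 3.** *Let $v^0=S_hv^{-1}$ and $\|v^0-v^{-1}\|\le hs$. For an integer $T\ge1$ and $N=\lceil T/h\rceil$,*

$$
\|S_1^Tv^0-S_h^Nv^0\|^2\le\Big(\frac\nu4(1-h)^2T+C\sqrt T\Big)s^2 .
$$

*Proof.* Put $u^k=S_1^kv^0$ and $v^j=S_h^jv^0$.

*Step 1: bounds on the velocities.* Taking $z=-2(\nabla F^2(\xi)-\nabla F^2(\xi'))$ in (10) shows that $\nabla F^2$ is $1$-Lipschitz. Write $v^0=(\xi,p)$. By (9), $\|K\xi\|\le s$, and some $g\in\partial F^1(\xi)$ satisfies

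$$\|g+\nabla F^2(\xi)+K^\top p\|\le2s.$$

Since $\xi=\operatorname{prox}_{F^1}(\xi+g)$ and proximal maps are nonexpansive, (8) gives $\|u^1_\xi-\xi\|\le3s$ and then $\|u^1_p-p\|\le4s$. Hence $\|u^1-u^0\|\le5s$.

Let $u(t)$ and $v(t)$ be the piecewise linear paths with $u(k)=u^k$ and $v(jh)=v^j$. Their velocities $a(t)$ and $b(t)$ are piecewise constant. By Lemma 1(a), $\|a\|\le5s$ and $\|b\|\le s$. By Lemma 1(c) and the Cauchy–Schwarz inequality, both velocities have total variation $O(s\sqrt T)$ on $[0,T]$ in the seminorm $|\cdot|_1$.

On the interval $((j-1)h,jh)$ with $j\ge1$, equation (8) gives $Kb_\xi=(v_p^j-2v_p^{j-1}+v_p^{j-2})/h^2$. Applying Lemma 1(c) to the trajectory that starts at $v^{-1}$, we obtain

$$
\int_0^T\|Kb_\xi\|\,dt=O(s\sqrt T). \tag{18}
$$

*Step 2: an energy inequality.* Let $\chi_h(t)=h\lceil t/h\rceil-t$. At a time $t$ outside both grids, the next iterates are $\bar u=u+\chi_1a$ and $\bar v=v+\chi_hb$. The previous iterates are $\bar u-a$ and $\bar v-hb$. Put $z=a-hb$. From (9), the monotonicity of $\mathcal A$, and (10),

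$$
\langle M_1a-M_hb,\ \bar u-\bar v\rangle\le\tfrac{\nu-1}4|z|_1^2 .
$$

We have $M_hb=M_1b+(1-h^2)(K^\top Kb_\xi,0)$ and $K(\bar u_\xi-\bar v_\xi)=a_p-b_p$. Therefore

$$
\langle a-b,\ \bar u-\bar v\rangle_1\le\tfrac{\nu-1}4|z|_1^2+6s\|Kb_\xi\|.
$$

Substitute $a-b=z-(1-h)b$ and

$$u-v=\bar u-\bar v-\tfrac12z-(\chi_1-\tfrac12)a+(\chi_h-\tfrac h2)b.$$

Since $\frac{\nu-1}4-\frac12=-\frac1{2\nu}$ for $\nu\in\{1,2\}$, we get

$$
\frac12\frac d{dt}|u-v|_1^2\le-\frac{|z|_1^2}{2\nu}+\frac{1-h}2\langle b,z\rangle_1+\mathcal R\le\frac\nu8(1-h)^2s^2+\mathcal R, \tag{19}
$$

where

$$
\mathcal R=6s\|Kb_\xi\|-(\chi_1-\tfrac12)\langle a-b,a\rangle_1+(\chi_h-\tfrac h2)\langle a-b,b\rangle_1 .
$$

*Step 3: integration.* The periodic functions $\chi_1-\frac12$ and $\chi_h-\frac h2$ have mean zero, so they have primitives bounded by an absolute constant. By Step 1, the inner products multiplying them are $O(s^2)$ and have total variation $O(s^2\sqrt T)$. Integration by parts and (18) give $\int_0^T\mathcal R\,dt=O(s^2\sqrt T)$. Since $u(0)=v(0)$, integrating (19) yields

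$$
|u^T-v(T)|_1^2\le\Big(\frac\nu4(1-h)^2T+C\sqrt T\Big)s^2 .
$$

Because $\|v^N-v(T)\|\le s$, replacing $v(T)$ by $v^N$ changes only $C$. Finally,

$$\|u^T-v^N\|^2=|u^T-v^N|_1^2+\|K(u^T_\xi-v^N_\xi)\|^2,$$

and the last term is at most $36s^2$ by (8) and Step 1. ∎

## References

[1] Y. Watanabe and K. Sakurama, "Distributed optimization of clique-wise coupled problems," arXiv:2304.10904, 2023.

[2] Y. Watanabe and K. Sakurama, "Distributed optimization of clique-wise coupled problems via three-operator splitting," arXiv:2310.18625, 2023.

[3] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," *IEEE Trans. Automat. Contr.*, vol. 61, 2016.

[4] M. Ma, A. N. Nikolakopoulos, and G. B. Giannakis, "Fast decentralized optimization over networks," arXiv:1804.02425, 2018.

[5] M. Ma, B. Li, and G. B. Giannakis, "Tight linear convergence rate of ADMM for decentralized optimization," arXiv:1905.10456, 2019.

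[6] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889, 2017.

[7] S. Agarwal, K. Branson, and S. Belongie, "Higher order learning with graphs," in *Proc. Int. Conf. Mach. Learn.*, 2006.

[8] L. Condat, "A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, 2013.

[9] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, 2013.

[10] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sci.*, vol. 5, 2012.

[11] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.*, vol. 93, 1971.

[12] R. H. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," *Comm. Pure Appl. Math.*, vol. 53, 2000.

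[13] K. L. Chung, "On the exponential formulas of semi-group theory," *Math. Scand.*, vol. 10, 1962.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
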